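# Sharp worst-case rates for Kullback–Leibler points of compactly supported Hölder densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) points of a density $f$ on $\mathbb R^d$ are the $n$ points whose kernel density estimator, with a compactly supported kernel and bandwidth $h$, has the smallest KL divergence from $f$. Wang and Sun (2024) introduced them and stated a consistency theorem for Lipschitz densities, without a rate. We determine the rate. Over a sufficiently large ball of $\beta$-Hölder densities supported in a cube, with $0<\beta\le2$ and arbitrary zeros, the worst-case divergence has exact order $h^\beta+(nh^d)^{-1}$ whenever this quantity is small. Under two Fourier conditions on the kernel, the worst-case total variation error has the same order, although Pinsker's inequality gives only its square root. The best bandwidth then yields $n^{-\beta/(\beta+d)}$, which improves on the Monte Carlo order $n^{-\beta/(2\beta+d)}$. For $\beta\le1$, the density may also jump across a regular boundary, and the Kolmogorov error of the empirical distribution has the same worst-case order. For an arbitrary density, we find the limit of the divergence as $h\to0$ and $nh^d\to\infty$. It is zero exactly when $\log f$ is locally integrable on an open set of full probability.

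**Keywords** Deterministic sampling · Kernel density estimator · Rate of convergence · Representative points · Total variation

**Mathematics Subject Classification** 62K99, 62G07, 41A25

## 1 Introduction

When each run of a computer model is expensive, an input distribution $F$ has to be represented by few points. Deterministic sampling chooses these points by optimization, in the hope of doing better than Monte Carlo (MC) sampling. Minimum energy designs (Joseph et al. 2015) and support points (Mak and Joseph 2018) are two examples. Wang and Sun (2024) proposed a third, the KL points, which minimize the divergence $D(f_n\|f)$ of their kernel density estimator $f_n$ from the target density $f$. Their main theorem states that, for a Lipschitz density on a compact set, the divergence and the $L^1$ error tend to zero. It gives no rate, so it cannot show an advantage over MC points or guide the choice of bandwidth. Two lines of earlier work bear on these questions.

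The first concerns approximation by mixtures. Adapting the greedy argument of Li and Barron (2000), Huix et al. (2024) bounded the minimum of the same criterion by $O(\log n/n)$. Their kernel is Gaussian with fixed variance, and their target must be an exact mixture of that kernel. For Sobolev targets of smoothness $\beta\le1$, Nguyen et al. (2025) obtained $L^p$ approximation rates, equal to $n^{-\beta/(2\beta+d)}$ when $p=2$. Nguyen (2026) studied which densities Gaussian mixtures can approximate in the opposite divergence $D(f\|f_n)$.

The second concerns coresets. Using the discrepancy method of Phillips and Tai (2018), Turner et al. (2021) constructed equally weighted estimators with $L^2$ error $n^{-\beta/(\beta+d)}$, up to logarithms and for suitable kernels. They proved nearly matching lower bounds for $d=1$. This exponent is therefore known for specially constructed points. Those results do not show that minimizing the KL divergence attains it.

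In this paper we show that it does. For a compactly supported kernel and Hölder densities supported in a cube, the worst-case error of KL points has exact order
$$\varepsilon=h^\beta+\frac1{nh^d}\tag{1}$$
when $\varepsilon$ is small. This holds in KL divergence for $\beta\le2$, in $L^1$ for $\beta\le2$ under two Fourier conditions on the kernel, and in Kolmogorov distance for $\beta\le1$. The precise statement is Theorem 5. The $L^1$ bound is the main difficulty, because Pinsker's inequality gives only $\sqrt\varepsilon$, which is worse than the MC rate. We prove it by comparing the minimizer with modified point sets inside small balls. We also give a necessary and sufficient condition for consistency, valid for every density.

Section 2 defines KL points and states the theorems. Section 3 gives an exchange algorithm that attains the rate in divergence. Section 4 compares KL points with MC points, and Section 5 concludes. The proofs are in the Appendix.

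## 2 Kullback–Leibler points

We write $B(x,r)$ for the closed Euclidean ball, $A^r=A+B(0,r)$, and $|A|$ for Lebesgue measure. A distribution and its distribution function are denoted by the same letter. The following condition is assumed throughout.

(K1) $K$ is a bounded, even, lower semicontinuous probability density that vanishes outside $B(0,1)$.

Up to rescaling, this includes every continuous, even, compactly supported kernel. Put $\kappa=\sup K$, $K_h=h^{-d}K(\cdot/h)$, $k_y=K_h(\cdot-y)$ and $m=nh^d$.

**Definition 1** For densities $g$ and $f$, let $D(g\|f)=\int_{\mathbb R^d}g\log(g/f)$. Its value is $+\infty$ if $g$ gives positive mass to $\{f=0\}$.

**Definition 2** (Wang and Sun 2024) KL points of $f$ are points $\xi_1,\dots,\xi_n$ that minimize $D(f_n\|f)$ over $x_1,\dots,x_n$, where $f_n=n^{-1}\sum_i k_{x_i}$. Their kernel estimator is $f_n^{KL}$ and their empirical distribution is $F_n^{KL}$.

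Minimizers exist (see the Appendix), and all results hold for every minimizer. They also hold if the points are required to lie in the support $\mathcal X$ of $f$, since every point inserted in the proofs lies there.

**Remark 1** Wang and Sun write the integral over $\mathcal X$, and treat $f_n$ as a density on $\mathcal X$ when they use nonnegativity and Pinsker's inequality. Definition 1 enforces this. If mass outside $\mathcal X$ were simply discarded, the minimum need not tend to zero. For example, let $f$ be uniform on $\{0\le x_1\le1,\ 0\le x_2\le x_1^2\}$. Place half of the points at the origin, where $\int_{\mathcal X}k_0=O(h)$, and take KL points for the other half. By Theorem 1 below, the restricted integral is at most $-\frac12\log2+o(1)$.

We first settle consistency. Let $U$ be the open set of points that have a neighbourhood on which $\log f$ is Lebesgue integrable.

**Theorem 1** *Let $f$ be any density on $\mathbb R^d$. Suppose that (K1) holds, $h\to0$ and $nh^d\to\infty$. Then*
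$$\lim_{n\to\infty}D(f_n^{KL}\|f)=-\log F(U).$$
*If $F(U)>0$, then $f_n^{KL}\to f_U:=f1_U/F(U)$ in $L^1$, and $F_n^{KL}$ converges uniformly to the distribution function of $f_U$.*

If $f$ is Lipschitz on its compact support $\mathcal X$, then $F(U)=1-F(\partial\mathcal X)$. Thus the conclusion of Wang and Sun's Theorem 1 holds exactly when $F(\partial\mathcal X)=0$. This mild condition fails for the uniform density on a Cantor set of positive measure.

For rates we use the following conditions.

(A1) $f$ vanishes outside $\Omega=[0,1]^d$.

(A2) $f\le L$, and one of the following holds.

- $0<\beta\le1$, and there is a closed set $S$, possibly empty, such that $|f(x)-f(y)|\le L|x-y|^\beta$ whenever the segment $[x,y]$ misses $S$.
- $1<\beta\le2$, $S=\emptyset$, and $f$ is differentiable on $\mathbb R^d$ with $|\nabla f(x)-\nabla f(y)|\le L|x-y|^{\beta-1}$.

(A3) $|S^r|\le Lr$ for $0<r\le1$.

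After rescaling, Wang and Sun's hypotheses give (A1)–(A2) with $\beta=1$ and $S=\partial\mathcal X$. Condition (A3) then holds, for large $L$, if $\mathcal X$ is convex or has a Lipschitz boundary. No lower bound on $f$ is assumed. We write $d_S(x)$ for the distance from $x$ to $S$, with $d_\emptyset=\infty$. The positive constants $C,c,\varepsilon_0$, and those implicit in $\asymp$, depend only on $d,K,\beta,L$.

Call a function $\mu$ a *minorant* if $0\le\mu\le f$ and $K_h*\mu\le f$. Any minorant gives an explicit bound.

**Theorem 2** *Assume (K1) and (A1). Let $\mu$ be a minorant with $\int\mu>0$, and put*
$$\lambda=\frac{2\kappa}{nh^d}-\log\int\mu.\tag{2}$$
*Then, for every open or closed set $A$,*
$$D(f_n^{KL}\|f)\le\lambda,\qquad F(A)\le F_n^{KL}(A^{2h})+2\lambda.$$
*Under (A2), also $\sup_x|F_n^{KL}(x)-F(x)|\le2\lambda+2dLh$, and some minorant satisfies $\int\mu\ge1-10Lh^\beta-F(S^h)$.*

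Our $L^1$ bound depends on the regularity of the kernel. Expand $K$ in the orthonormal basis of complex exponentials of $L^2([-2,2]^d)$. Let $c_1\ge c_2\ge\cdots$ be the moduli of the nonzero coefficients, and put
$$V(m)=\sum_j\min(j,m)\,c_j^2.$$
By dominated convergence, $V(m)=o(m)$ for every kernel. With $\hat K$ the Fourier transform of $K$, consider two further conditions.

(K2) $\sum_j jc_j^2<\infty$; equivalently, $V$ is bounded.

(K3) $|\nabla\hat K|\le C|\hat K|$ on $\mathbb R^d$.

Since $jc_j\le\sum_l c_l$, condition (K2) holds whenever the Fourier series converges absolutely. This covers products of univariate Lipschitz kernels.

Both conditions hold for a smooth truncation of the exponential kernel that Wang and Sun use in practice. Take $K(z)\propto e^{-|z|}(\zeta*\zeta)(z)$, where $\zeta$ is a smooth even density supported in $B(0,1/2)$. Then $\hat K\propto p*\hat\zeta^2$ with $p(\omega)=(1+|\omega|^2)^{-(d+1)/2}$. Hence $\hat K=O(p)$, which gives (K2). The inequalities $|\nabla p|\le(d+1)p$ and $\hat\zeta^2\ge0$ give (K3).

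**Theorem 3** *Assume (K1), (A1), (A2) and $m=nh^d\ge1$. Suppose either that $q=1$ and $\beta\le1$, or that $q=2$ and (K3) holds. Then*
$$\|f_n^{KL}-f\|_1\le C\Big(h^\beta+\frac{\sqrt{V(m)}}m+b_q\Big),\qquad b_q=\int f\min\Big(1,\frac h{d_S}\Big)^q.\tag{3}$$
*If $S=\emptyset$ and $\varepsilon\le\varepsilon_0$, the same bound holds in $L^2$.*

The next theorem is a lower bound for every choice of points.

**Theorem 4** *Assume (K1) and $0<\beta\le2$. There is $L_0=L_0(d)$ with the following property. For each $0<s\le\varepsilon_0$, there is a density $f$ satisfying (A1)–(A2) with $L=L_0$ and $S=\emptyset$ such that*
$$\min\{D(f_n\|f),\ \|f_n-f\|_1\}\ge cs$$
*for all $n$ and $h\le1/16$ with $\varepsilon\ge s$, and all $x_1,\dots,x_n$. If $\varepsilon=s$, then also $\sup_x|F_n^{KL}(x)-F(x)|\ge cs$.*

Together these bounds give the main result. Let $\mathcal F$ be the class of densities satisfying (A1)–(A3).

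**Theorem 5** *Assume (K1), $0<\beta\le2$, $L\ge L_0$ and $\varepsilon=h^\beta+(nh^d)^{-1}\le\varepsilon_0$.*

(a) $\sup_{f\in\mathcal F}D(f_n^{KL}\|f)\asymp\varepsilon$.

(b) *Under (K2) and (K3), $\sup_{f\in\mathcal F}\|f_n^{KL}-f\|_1\asymp\varepsilon$. Condition (K3) is not needed if $\beta<1$, or if $\beta=1$ and the class is restricted to $S=\emptyset$.*

(c) *If $\beta\le1$, then $\sup_{f\in\mathcal F}\sup_x|F_n^{KL}(x)-F(x)|\asymp\varepsilon$.*

*The order $\varepsilon$ is smallest for $h\asymp n^{-1/(\beta+d)}$, where it is $n^{-\beta/(\beta+d)}$.*

## 3 Generating Kullback–Leibler points

The bound on the divergence can be reached without optimizing all points jointly. For $a,t\ge0$ and a function $g\ge0$, put
$$\phi(a,t)=a\log\frac at-a+t\ge0,\qquad E(g)=\int\phi(g,f),$$
where $\phi(0,t)=t$, and $\phi(a,0)=\infty$ for $a>0$. If $g$ is a density, then $E(g)=D(g\|f)$.

**Algorithm 1** Insertion and exchange

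1. Start from $g=0$. Repeat $n$ times: add $k_y/n$ to $g$, with $y$ minimizing $E(g+k_y/n)$.
2. Repeat $j$ times: delete the point whose removal leaves the smallest $E$, then insert a point as in step 1.

Multiplying $f$ by a constant does not affect these choices, so the normalizing constant is not needed.

**Proposition 1** *Under (K1) and (A1), with $\lambda$ as in (2), the output satisfies $D(g\|f)\le\lambda+e^{-j/n}$.*

Thus $O(n\log n)$ exchanges attain the order in Theorem 5(a). The proposition assumes that each $d$-dimensional minimization is solved exactly.

## 4 Comparison with Monte Carlo points

For a kernel estimator built on independent draws, the $L^1$ error over a Hölder class has the classical order $h^\beta+m^{-1/2}$, which is at best $n^{-\beta/(2\beta+d)}$ (see Devroye and Györfi 1985). Theorem 3 replaces the term $m^{-1/2}$ by $o(m^{-1/2})$, and by $O(m^{-1})$ under (K2). For Lipschitz densities, under the conditions of Theorem 5(b), the rate improves from $n^{-1/(d+2)}$ to $n^{-1/(d+1)}$. By Theorem 4, no other equally weighted points with the same kernel and a bandwidth at most $1/16$ have a better worst-case order.

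The gain requires a smaller bandwidth than is usual in density estimation. The choice $h\asymp n^{-1/(d+4)}$ recommended by Wang and Sun has worst-case error of order $n^{-\beta/(d+4)}$.

The gain does not extend to every loss. By Theorem 5(c), for Lipschitz targets and $d\ge2$, the worst-case Kolmogorov error of KL points is larger than the MC order $n^{-1/2}$. The proof shows why: KL points avoid regions where $f$ is very small or has closely spaced gaps.

## 5 Conclusion

We have characterized the consistency of KL points and, under the conditions of Theorem 5, found their exact worst-case rates.

Several cases remain open. For $\beta=1$, targets with jumps, and kernels satisfying (K2) but not (K3), our $L^1$ bound contains $h\log(1/h)$ in place of $h$. We have not determined the Kolmogorov rate for $\beta>1$, or sharp rates for $\beta>2$. Theorem 3 concerns global minimizers, and we do not know whether it holds for Algorithm 1. Individual targets may also admit faster rates than the worst case.

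## Appendix A: Proofs

Put $\theta=\kappa/m$, so that $k_y/n\le\theta$. For $N\ge0$, let $\mathcal G_N$ be the set of functions $n^{-1}\sum_{i=1}^Nk_{y_i}$. Each point keeps weight $1/n$, even when $N\ne n$.

For $a,b\ge0$ with $a+b>0$, and $t>0$, the bounds $u/(1+u)\le\log(1+u)\le u$ give
$$b\log\frac{a+b}t-\frac{b^2}{a+b}\le\phi(a+b,t)-\phi(a,t)\le b\log\frac{a+b}t.\tag{4}$$
We also use $\phi(a,t)\le(a-t)^2/t$ and the tangent inequality
$$\phi(a,t)\ge sa-(e^s-1)t,\qquad s\in\mathbb R.\tag{5}$$

On $\mathcal G_N$, $E$ is lower semicontinuous in the points, by Fatou's lemma and continuity of translation in $L^1$. By (5), $E\ge s/n-(e^s-1)F(B(y_i,h))$ for every $s>0$. So $E\to\infty$ when a point tends to infinity, and the minima in Definition 2 and Algorithm 1 are attained.

***Proof of Theorem 1*** Suppose $D(f_n\|f)<\infty$. Since $f_n$ is bounded with compact support, $f_n\log f$ is integrable. By lower semicontinuity, $f_n$ is bounded away from zero near each point where it is positive. Hence $\{f_n>0\}\subset U$. It follows that $F(U)>0$ and
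$$D(f_n\|f)=D(f_n\|f_U)-\log F(U).\tag{6}$$
This proves the lower bound and settles the case $F(U)=0$.

Now take a compact $A\subset U$ with $F(A)>0$ on which $f$ is bounded. Put $p=f1_A/F(A)$ and $p_h=K_h*p$. For small $h$, the functions $p_h$ are uniformly bounded and supported in a fixed compact set $A'\subset U$. They converge to $p$ in measure, and $\log f$ is integrable on $A'$. Dominated convergence gives $D(p_h\|f)\to D(p\|f)=-\log F(A)$.

Draw $x_1,\dots,x_n$ independently from $p$. Then $\mathbb Ef_n=p_h$ and $\operatorname{var}f_n\le\theta p_h$ pointwise. Almost everywhere on $\{p_h>0\}$,
$$\mathbb E\phi(f_n,f)=\phi(p_h,f)+\mathbb E\phi(f_n,p_h)\le\phi(p_h,f)+\theta.$$
Where $p_h=0$, we have $f_n=0$ almost surely. Therefore
$$D(f_n^{KL}\|f)\le\mathbb ED(f_n\|f)\le D(p_h\|f)+\theta|A'|.$$
Let $n\to\infty$, and then let $F(A)\uparrow F(U)$. This proves the limit.

By (6) and Pinsker's inequality, $f_n^{KL}\to f_U$ in $L^1$. Convolution with $K_h$ moves mass by at most $h$, so $F_n^{KL}$ has the same weak limit. The limiting distribution function is continuous, so the convergence is uniform. □

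Theorem 2 rests on two lemmas, both stated under its first hypotheses: (K1), (A1) and (2). Averaging over the inserted point is an idea of Li and Barron (2000), also used by Huix et al. (2024). Here it is paired with a deletion step.

**Lemma 1** *Let $g=n^{-1}\sum_{i=1}^Nk_{y_i}$ satisfy $E(g)<\infty$.*

(a) *If $N\le n$, some $y$ satisfies $E(g+k_y/n)\le E(g)+(\lambda-\theta)/n$.*

(b) *If $N\ge n$, some $i$ satisfies $E(g-k_{y_i}/n)\le E(g)+(\theta-E(g))/N$.*

***Proof*** Put $u(y)=\int k_y(g+\theta)/f$, with the convention $0\cdot\infty=0$. By (4) and Jensen's inequality,
$$n\{E(g+k_y/n)-E(g)\}\le\log u(y).\tag{7}$$
For open or closed $A$, we have $K_h*(\mu1_A)\le f1_{A^h}$. Tonelli's theorem and (A1) give
$$\int_Au\mu\le\int_{A^h}g+\theta.\tag{8}$$
Take $A=\mathbb R^d$. If $N\le n$, some $y$ with $\mu(y)>0$ has $u(y)\le(1+\theta)/\int\mu\le e^{\lambda-\theta}$. This proves (a).

For (b), note that $\sum_i(k_{y_i}/n)^2\le\theta g$, and that $|\{g>0\}|\le1$ because $E(g)<\infty$. The left side of (4) gives
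$$\sum_i\{E(g-k_{y_i}/n)-E(g)\}\le\theta-\int g\log\frac gf.$$
The last integral equals $E(g)+N/n-1\ge E(g)$. □

From now on, write $g=f_n^{KL}$ and $\nu=F_n^{KL}$. Applying Lemma 1(a) $n$ times, starting from $E(0)=1$, shows that $E(g)<\infty$.

**Lemma 2**

(a) *For every $N$ and every $g'\in\mathcal G_N$, $E(g)\le E(g')+\lambda\,|\int g'-1|$.*

(b) *For every closed set $A$, $\nu(A)\le e^{1+\lambda}F(A^h)$.*

***Proof*** If $E(g')<\infty$, Lemma 1 turns $g'$ into a member of $\mathcal G_n$ in $|N-n|$ steps. Each step increases $E$ by at most $\lambda/n$. Minimality of $g$ gives (a).

For (b), let $b=n^{-1}\sum_{\xi_i\in A}k_{\xi_i}$, and suppose $\alpha=\nu(A)>0$. The function $b$ has mass $\alpha$, is supported in $A^h$, and is at most $g$. By (a), (4) and Jensen's inequality,
$$\lambda\alpha\ge E(g)-E(g-b)\ge\int b\log\frac bf-\alpha\ge\alpha\log\frac\alpha{F(A^h)}-\alpha.\qquad\square$$

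The next lemma collects the consequences of smoothness. For $\beta>1$, part (a) is a form of Glaeser's (1963) inequality.

**Lemma 3** *Assume (K1), (A1) and (A2).*

(a) *If $|y-x|<d_S(x)$, then $|f(y)-f(x)|\le f(x)/4+5L|y-x|^\beta$.*

(b) *If $d_S(x)>h$, then $|K_h*f(x)-f(x)|\le Lh^\beta$.*

(c) *The function $\mu=(f-10Lh^\beta)_+1_{\{d_S>h\}}$ is a minorant, and $\int\mu\ge1-10Lh^\beta-F(S^h)$.*

***Proof*** The bound on $\int\mu$ follows from (A1). For $\beta\le1$, parts (a) and (b) are immediate. Moreover $\mu(y)\le f(x)$ whenever $|x-y|\le h$, which gives (c).

Let $\beta>1$. Then $|f(x+z)-f(x)-z\cdot\nabla f(x)|\le L|z|^\beta$. This gives (b), since $K$ is even. Take a step of length $4|z|$ against the gradient and use $f\ge0$. We obtain $|z||\nabla f(x)|\le f(x)/4+4L|z|^\beta$, which gives (a).

For (c), put $\ell=Lh^\beta$. If $f\ge10\ell$ throughout $B(x,h)$, then $K_h*\mu(x)=K_h*f(x)-10\ell\le f(x)$. Otherwise (a) gives $f(x)\le20\ell$. A second use of (a) then gives $f(y)\le f(x)+10\ell$ on $B(x,h)$, so $\mu\le f(x)$ on that ball. □

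***Proof of Theorem 2 and Proposition 1*** By Lemma 1, a deletion followed by an insertion takes a member of $\mathcal G_n$ with finite divergence $D$ to one with divergence at most $D+(\lambda-D)/n$. A minimizer therefore has $D\le\lambda$.

In Algorithm 1, let $D_j$ be the divergence after $j$ exchanges. Lemma 1(a) gives $D_0\le1+\lambda$. The exchange bound gives $D_{j+1}-\lambda\le(1-1/n)(D_j-\lambda)$. This proves Proposition 1.

Next, Lemma 2(a) with $g'=g+k_y/n$, together with (7), gives $u(y)\ge e^{-\lambda}$ wherever $\mu(y)>0$. By (8),
$$e^{-\lambda}\int_A\mu\le\nu(A^{2h})+\theta.$$
Since $\mu\le f$ and $1-\int\mu\le\lambda-2\theta$,
$$F(A)\le\int_A\mu+1-\int\mu\le\nu(A^{2h})+2\lambda.$$
Apply this to the orthant $(-\infty,x-2h\mathbf 1]$ and to the complement of $(-\infty,x+2h\mathbf 1]$. We get
$$F(x-2h\mathbf 1)-2\lambda\le F_n^{KL}(x)\le F(x+2h\mathbf 1)+2\lambda.$$
Under (A2), the marginal densities are at most $L$, which gives the Kolmogorov bound. Lemma 3(c) supplies the minorant. □

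Theorem 3 needs three more lemmas. The first replaces a measure by unit point masses. Its proof uses the iterated rounding of Beck and Fiala (1981), in a martingale form like those of Deville and Tillé (2004) and Bansal (2019).

**Lemma 4** *Let $\sigma$ be a finite measure on a cube $Q$ of side $h$. There are points $y_1,\dots,y_N\in Q$, with $N\ge0$, such that*
$$\Big\|\sum_ik_{y_i}-K_h*\sigma\Big\|_2^2\le4h^{-d}\,V(\sigma(Q)).$$

***Proof*** By scaling and translation, take $h=1$ and $Q\subset[-1,1]^d$. We may assume $M=\sigma(Q)>0$. Translation is continuous in $L^2$. So it suffices to prove the bound $2V(M)$ when $\sigma=\sum_{i=1}^Jp_i\delta_{y_i}$ with $0<p_i<1$, where the $y_i$ may repeat.

Each $k_{y_i}$ is supported in $[-2,2]^d$, and its Fourier coefficients have the same moduli as those of $K$. We claim that any set of $j\ge1$ indices supports a real unit vector $u$ with
$$\Big\|\sum_iu_ik_{y_i}\Big\|_2^2\le2\sum_{l>j/4}c_l^2.\tag{9}$$
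Require the coefficients of $\sum_iu_ik_{y_i}$ at the first $\lfloor j/4\rfloor$ frequencies, ordered as the $c_l$, to vanish. This defines a real subspace of dimension at least $j/2$. The linear map sending $u\in\mathbb R^j$ to the remaining coefficients has squared Hilbert–Schmidt norm $j\sum_{l>j/4}c_l^2$. Hence some vector in an orthonormal basis of the subspace satisfies (9).

Starting from $p$, run stages $j=J,J-1,\dots,1$. At the start of stage $j$, the current vector $p^{(j)}\in[0,1]^J$ has at most $j$ coordinates in $(0,1)$. If it has fewer, do nothing. Otherwise choose $u$ on these coordinates as in (9). Move to one of the two endpoints of the segment $(p^{(j)}+\mathbb Ru)\cap[0,1]^J$, with probabilities that make the mean displacement zero. At least one more coordinate becomes $0$ or $1$.

This martingale ends at some $P\in\{0,1\}^J$. Let $a_j$ be the expected squared length of the step at stage $j$. Orthogonality of the increments gives
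$$\sum_{i\le j}a_i=\mathbb E|P-p^{(j)}|^2=\mathbb E\sum_ip_i^{(j)}(1-p_i^{(j)})\le\min(j/4,M).$$
By orthogonality again and (9),
$$\mathbb E\Big\|\sum_i(P_i-p_i)k_{y_i}\Big\|_2^2\le2\sum_lc_l^2\sum_{j<4l}a_j\le2V(M).$$
Choose an outcome that satisfies this bound, and keep the points with $P_i=1$. □

**Lemma 5** *For each $\gamma>0$ there is $C_\gamma$ such that, for all $a,b\ge0$ and $t>0$,*
$$\phi(b,t)\le(1+\gamma)\phi(a,t)+C_\gamma(b-a)^2/t.$$

***Proof*** By homogeneity, take $t=1$. If $a\ge1/2$, use the identity
$$\phi(b,1)=\phi(a,1)+(b-a)\log a+\phi(b,a).$$
Here $\log^2a\le C\phi(a,1)$ and $\phi(b,a)\le2(b-a)^2$, so Young's inequality gives the claim.

If $a<1/2$, then $\phi(a,1)\ge\phi(1/2,1)>0$. By uniform continuity, there is $s_\gamma>0$ such that $\phi(b,1)\le(1+\gamma)\phi(a,1)$ whenever $|b-a|\le s_\gamma$. For all other $b$, we have $\phi(b,1)\le(b-1)^2\le(1+1/s_\gamma)^2(b-a)^2$. □

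The central step is a local estimate. It follows the pattern of a Caccioppoli inequality and its iteration in the calculus of variations (Giaquinta 1983). Rota Nodari and Serfaty (2015) used local minimality in a related way for Coulomb point configurations. Put $\eta=h^\beta+\sqrt{V(m)}/m$.

**Lemma 6** *Assume (K1), (A1), (A2), $m\ge1$ and $\lambda\le1$. Let $t=f(x_0)>0$ and $R\ge16h$, and write $B_r=B(x_0,r)$. Suppose that $B_R$ misses $S$ and that $t/2\le f\le3t/2$ on $B_R$. Then*
$$\int_{B_{R/2}}(g-f)^2\le CR^d(\eta+t\lambda+th/R)^2.\tag{10}$$
*Under (K3), also*
$$\int_{B_{R/8}}(g-f)^2\le CR^d(\eta+t\lambda+th^2/R^2)^2.\tag{11}$$

***Proof*** *Step 1: preliminary bounds.* Lemma 2(b) gives, for every $x$,
$$g(x)\le\kappa h^{-d}\nu(B(x,h))\le Ch^{-d}F(B(x,2h)).\tag{12}$$
Thus on $B_{3R/4}$ we have $g\le Ct$, and consequently $\phi(g,f)\asymp(g-f)^2/t$. Put $I(r)=\int_{B_r}\phi(g,f)$. Then $I(3R/4)\le CtR^d$.

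Let $\tau=\nu-F$. For a Lipschitz function $w$, define
$$\Gamma_w(x)=w(x)(K_h*\tau)(x)-K_h*(w\tau)(x)=\int K_h(x-y)\{w(x)-w(y)\}\,d\tau(y).$$
On $B_{3R/4}$ we have $K_h*|\tau|\le g+K_h*f\le Ct$, and so
$$|\Gamma_w|\le Cth\operatorname{Lip}(w)\quad\text{on }B_{3R/4}.\tag{13}$$

*Step 2: a competing point set.* Let $R/8\le r<r'\le3R/4$, and suppose that $s=r'-r\ge2(\sqrt d+1)h$. Choose a smooth $w$ with values in $[0,1]$, equal to $1$ on $B_r$ and to $0$ outside $B_{r+s/2}$, such that $|\nabla w|\le C/s$ and $|\nabla^2w|\le C/s^2$. Put
$$\sigma=(1-w)\nu+wF,\qquad a=(1-w)g+wf.$$
Then
$$K_h*\sigma-a=\Gamma_w+w(K_h*f-f),\tag{14}$$
and both terms on the right vanish outside $B_{r'}$.

Partition $\mathbb R^d$ into half-open cubes of side $h$, and consider the cubes $Q$ that meet $B_{r+s/2}$. There are at most $C(R/h)^d$ of them. The sets $\overline Q^{\,h}$ lie in $B_{r'}$ and have bounded overlap. By Lemma 2(b), $n\sigma(Q)\le Cmt\le Cm$, so $V(n\sigma(Q))\le CV(m)$.

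In each such cube, replace the KL points by the points that Lemma 4 gives for $n\sigma|_Q$. Outside these cubes $\sigma=\nu$, and we keep the KL points. The resulting function $g'$ lies in some $\mathcal G_N$ and equals $g$ outside $B_{r'}$. By bounded overlap,
$$\|g'-K_h*\sigma\|_2^2\le C(R/h)^dn^{-2}h^{-d}V(m)=CR^dV(m)/m^2.$$
With (14) and Lemma 3(b), this gives
$$\|g'-a\|_2^2\le C\big(R^d\eta^2+\|\Gamma_w\|_2^2\big).\tag{15}$$

*Step 3: comparison.* Convexity gives $\phi(a,f)\le(1-w)\phi(g,f)$. Apply Lemma 5 on $B_{r'}$ with $\gamma=1/64$. Since $(1+\gamma)(1-w)-1\le\gamma-w$,
$$E(g')-E(g)\le\gamma I(r')-I(r)+Ct^{-1}\|g'-a\|_2^2.$$
The new set need not have $n$ points. By Young's inequality, the corresponding penalty in Lemma 2(a) satisfies
$$\lambda\Big|\int g'-1\Big|\le\lambda\int_{B_{r'}}\big(|g'-a|+|g-f|\big)\le t^{-1}\|g'-a\|_2^2+\gamma I(r')+CR^dt\lambda^2.$$
By Lemma 2(a), the left sides of these two displays have a nonnegative sum. With (15), we obtain
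$$I(r)\le\tfrac1{32}I(r')+Ct^{-1}\big\{R^d(\eta+t\lambda)^2+\|\Gamma_w\|_2^2\big\}.\tag{16}$$
By (13), it follows that, with $q=1$,
$$I(r)\le\tfrac1{32}I(r')+Ct^{-1}R^d\{\eta+t\lambda+t(h/s)^q\}^2.\tag{17}$$
When $s<2(\sqrt d+1)h$, inequality (17) holds for both $q=1$ and $q=2$, simply because $I(r)\le CtR^d$.

Iterate (17) along $r_j=3R/4-2^{-j-2}R$, $j\ge0$. The error terms grow at most as $4^j$, their weights are $32^{-j}$, and $I(r_j)$ is bounded. Summing gives (10).

*Step 4: improvement under (K3).* Put $\delta=\eta+t\lambda+th/R$. Choose $\chi$ with values in $[0,1]$, equal to $1$ on $B_{5R/16}$ and to $0$ outside $B_{7R/16}$, with $\operatorname{Lip}(\chi)\le8/R$. Then $K_h*(\chi\tau)=\chi(g-K_h*f)-\Gamma_\chi$ is supported in $B_{R/2}$. By (10), (13) and Lemma 3(b), its $L^2$ norm is at most $CR^{d/2}\delta$.

Let $W(z)=zK(z)$ and $W_h=h^{-d}W(\cdot/h)$. Since $|\hat W|=|\nabla\hat K|$, Plancherel's theorem and (K3) give
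$$\|W_h*\tau\|_{L^2(B_{R/4})}\le\|W_h*(\chi\tau)\|_2\le C\|K_h*(\chi\tau)\|_2\le CR^{d/2}\delta.$$
Now take $r'\le R/4$ in Step 2. Taylor's formula gives $\Gamma_w=h\nabla w\cdot(W_h*\tau)+O(th^2/s^2)$ on $B_{r'}$. As $h\le s\le R$,
$$\|\Gamma_w\|_2\le CR^{d/2}(\delta h/s+th^2/s^2)\le CR^{d/2}(\eta+t\lambda+th^2/s^2).$$
So (16) yields (17) with $q=2$ for $R/8\le r<r'\le R/4$. Iterate along $r_j=R/4-2^{-j-3}R$. Since $\sum_j16^j32^{-j}<\infty$, this proves (11). □

***Proof of Theorem 3*** We have $V(m)\ge\|K\|_2^2$, so $1/m\le C\eta$. Also $F(S^h)\le b_q$. The $L^1$ error is at most $2$, so we may assume that $\eta+b_q$ is below a small constant. The minorant of Lemma 3 then gives $\lambda\le C(\eta+b_q)\le1$. Define
$$R(x)=\min\Big\{\frac{d_S(x)}2,\Big(\frac{f(x)}{20L}\Big)^{1/\beta}\Big\},\qquad G=\{x:R(x)\ge16h\},$$
$$v(x)=\eta+f(x)\big\{\lambda+\min(1,h/d_S(x))^q\big\}.$$

Let $x_0\in G$, $t=f(x_0)$ and $R=R(x_0)$. By Lemma 3(a), the hypotheses of Lemma 6 hold. Since $q\ge\beta$ and $h\le R$,
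$$t(h/R)^q\le t\,(2h/d_S(x_0))^q+20Lh^\beta.$$
On $B(x_0,R)$ we have $f\ge t/2$ and $h\le d_S\le\frac32d_S(x_0)$. Hence $\eta+t\lambda+t(h/R)^q\le Cv$ on that ball. Lemma 6 and the Cauchy–Schwarz inequality give, for $p=1,2$,
$$\int_{B(x_0,R/8)}|g-f|^p\le C\int_{B(x_0,R/40)}v^p.$$
The balls $B(x_0,R(x_0)/40)$ lie in $\Omega$. By Vitali's covering lemma, they contain a countable disjoint subfamily whose fivefold enlargements cover $G$. Therefore
$$\int_G|g-f|^p\le C\int_\Omega v^p.\tag{18}$$

Outside $G$, either $f\le Ch^\beta$ or $d_S<32h$. In both cases $f\le Cv$. By (5) with $s=1$, $|g-f|\le\phi(g,f)+3f$. Theorem 2 and (18) now give
$$\|g-f\|_1\le\lambda+C\int_\Omega v\le C(\eta+b_q).$$

If $S=\emptyset$ and $\varepsilon\le\varepsilon_0$, then $\lambda\le1$ and $v\le C\eta$. Outside $G$, both $f$ and $g$ are at most $Ch^\beta$, by (12) and Lemma 3(a). Both vanish almost everywhere outside $\Omega$. So (18) with $p=2$ gives the $L^2$ bound. □

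***Proof of Theorem 4*** Let $x^{(1)}$ denote the first coordinate of $x$, and put $H_u=\{x:x^{(1)}\le u\}$. Fix a smooth function $0\le\chi\le1$ that is supported in $\Omega\cap H_{1/2}$ and equals $1$ on a cube inside $H_{1/4}$. Fix also a smooth density $f_0$ supported in $\Omega\setminus H_{1/2}$. For a small constant $\delta\in(0,1)$, chosen below, define $\rho$ by $\rho^\beta=\delta s$, and put
$$f(x)=\rho^\beta\chi(x)\big(\sin(\pi x^{(1)}/\rho)\big)_+^3+a_0f_0(x).$$
Here $a_0\in[1/2,1]$ makes $f$ a density. The derivatives of order $j\le2$ of the first term are $O(\rho^{\beta-j})$. So (A2) holds with $S=\emptyset$ and some $L_0(d)$.

For small $\varepsilon_0$ we have $\rho\le1/16$ and $p:=F(H_{1/4})\ge c_0\rho^\beta$, where $c_0>0$ depends only on $d$. Also $f\le\rho^\beta$ on $H_{1/2}$.

Given any $n$ points, let $\alpha$ be the fraction of them in $H_{3/8}$, and let $b$ be their contribution to $f_n$. Since $h\le1/16$, the function $b$ is supported in $H_{1/2}$, and $f_n=b$ on $H_{5/16}$. As $\varepsilon\ge s$, one of two cases holds.

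*Case 1: $m\rho^\beta\le2\delta$.* By (5) with slopes $\pm1$, $\phi(f_n,f)$ is at least $\ell=\max(f_n-2f,\ f/2-f_n,\ 0)$. So is $|f_n-f|$. The map $u\mapsto(u-2\rho^\beta)_+$ is superadditive on $[0,\infty)$. Hence, for small $\delta$,
$$\int\ell\ge\int(b-2\rho^\beta)_+\ge\alpha\int(K-2m\rho^\beta)_+\ge\alpha/2.$$
Integrating over $H_{1/4}$ also gives $\int\ell\ge p/2-\alpha$. Together these give $\int\ell\ge p/6$.

*Case 2: $(\rho/h)^\beta\le2\delta$.* By (K1), $K$ is positive on some ball. For small $\delta$, each $k_y$ is therefore positive on a ball of radius $2\rho$. If $y\in H_{3/8}$, then $f$ vanishes on a subset of that ball of positive measure. So either $D(f_n\|f)=\infty$, or $\alpha=0$ and $D(f_n\|f)\ge\int_{H_{1/4}}\phi(0,f)=p$.

For the $L^1$ bound, put $\Delta=\|f_n-f\|_1$, $z=(\rho,0,\dots,0)$ and $\omega=\|K(\cdot+z/h)-K\|_1$. For small $\delta$, $\omega\le\min(1,c_0/2)$. If $x\in H_{1/4}$ and $f(x)>0$, then $f(x+z)=0$. Also $\alpha\le\int_{H_{1/2}}f_n\le\rho^\beta+\Delta$. Therefore
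$$p\le\int_{H_{1/4}}|f(x+z)-f(x)|\,dx\le2\Delta+\alpha\omega\le3\Delta+p/2,$$
and $\Delta\ge p/6$. Since $p\ge c_0\delta s$, the first assertion follows in both cases.

Finally, let $\varepsilon=s$ and take KL points. For small $\varepsilon_0$ we have $h\le1/16$, and Theorem 2 applies with $\lambda\le1$. In Case 2 the divergence is finite, so $\alpha=0$. In Case 1, a KL point $\xi\in H_{3/8}$ would give, by Lemma 2(b),
$$1\le ne^2F(B(\xi,h))\le2\delta e^2|B(0,1)|,$$
which is false for small $\delta$. So $\alpha=0$ in both cases, and the two distribution functions differ by $p$ at $(1/4,1,\dots,1)$. □

***Proof of Theorem 5*** The lower bounds follow from Theorem 4 with $s=\varepsilon$.

For the upper bounds, note that $b_q=F(S^h)=0$ if $S=\emptyset$. Otherwise $\beta\le1$. Conditions (A1)–(A2) force $L\ge1$, so (A3) gives $|\Omega\cap S^r|\le\min(1,Lr)$ for all $r>0$. Hence
$$F(S^h)\le b_q\le L\int_0^1\min(1,Lhu^{-1/q})\,du.$$
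It follows that $b_2\le Ch\le Ch^\beta$ and $b_1\le Ch(1+\log(1/h))$. The latter is at most $Ch^\beta$ when $\beta<1$. Theorem 2 now applies with $\lambda\le C\varepsilon$ and gives (a) and (c). Theorem 3 and (K2) give (b). □
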